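# Universal fluctuations of the one-dimensional Riesz gas in rough and multi-well potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the density fluctuations of a one-dimensional gas of $N\gg1$ particles with repulsion $|x|^{-s}$, $0<s<1$, are Gaussian at every fixed temperature, with a covariance that depends on the confining potential only through the support of the gas. The potential is assumed Hölder continuous with exponent above $1-s$. The set where the mean-field effective potential is minimal must have a countable boundary and carry a density that is positive almost everywhere. This allows any number of disjoint intervals, hard walls, critical edges, and bounded microscopic disorder. The threshold $1-s$ is sharp: we construct a potential, Hölder continuous with every smaller exponent, for which the variances stay bounded along a subsequence instead of growing as $N^s$. The proof removes the potential exactly, by superposing two copies of the gas. As an application, we obtain the variance of the number of particles in a part of the gas.

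## I. Introduction

We consider $N$ classical particles in an interval $K=[a,b]$, with pair potential $u(x)=|x|^{-s}$, $0<s<1$. At a fixed inverse temperature $\beta>0$, averages $\langle\cdots\rangle$ refer to the probability density

$$
P=Z^{-1}\exp\Big(-\beta N^{-s}\Big[\sum_{i<j}u(x_i-x_j)+N\sum_iV(x_i)\Big]-\sum_iw_N(x_i)\Big).\tag{1.1}
$$

After the rescaling $x\mapsto Nx$ this is the thermodynamic limit at fixed spacing and unit interaction strength. The confining potential $V$ is continuous. The functions $w_N$ are measurable and bounded uniformly in $N$, but otherwise arbitrary. They may describe impurities or a commensurate substrate.

Write $U^\nu=u*\nu$ and $I(\nu)=\int U^\nu d\nu$. The equilibrium measure $\rho$ is the probability measure on $K$ that minimizes $\frac12I(\rho)+\int V d\rho$. If $V$ is Hölder continuous with exponent $\alpha>1-s$, then $\rho$ has a density and $U^\rho$ is continuous (App. A). There is a constant $c_V$ such that

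$$
U^\rho+V\ge c_V\ \text{ on }K,\qquad \operatorname{supp}\rho\subset\Sigma:=\{x\in K: U^\rho(x)+V(x)=c_V\}.\tag{1.2}
$$

Beenakker [1] calculated the covariance of single-particle observables $F=\sum_if(x_i)$, $G=\sum_ig(x_i)$ for a gas supported on one interval. He found that it does not otherwise depend on $V$, as was known for the logarithmic and linear repulsions [2,3]. The formula has since been rederived and extended [4,5]. These calculations differentiate the mean-field equation with respect to $V$. That step is heuristic, and it cannot tell for which potentials the answer is correct.

For a general set $\Sigma$ the candidate for the variance is

$$
\mathcal C_\Sigma(f)=\sup_\nu\Big[2\int f\nu\,dx-I(\nu)\Big],\tag{1.3}
$$

where $\nu$ is smooth, has compact support in the interior of $\Sigma$, and satisfies $\int\nu\,dx=0$. Let $\mathcal C_\Sigma(f,g)$ be the associated bilinear form. For one interval it reduces to the formula of Ref. [1] (Sec. IV).

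**Theorem 1 (universality).** *Let $V\in C^\alpha(K)$ with $\alpha>1-s$. Assume that*

*(S) the boundary of $\Sigma$ is countable, and $\rho>0$ almost everywhere on $\Sigma$.*

*Then, for any finite family of functions $f$ of bounded variation, the variables $N^{-s/2}(F-\langle F\rangle)$ converge jointly, in law and with all moments, to a centered Gaussian vector. Its covariance is*

$$
\lim_{N\to\infty}N^{-s}\operatorname{CoVar}(F,G)=\beta^{-1}\mathcal C_\Sigma(f,g).\tag{1.4}
$$

Condition (S) admits any finite union of intervals and points. It does not restrict the order to which $\rho$ vanishes, at an edge or in the bulk. A gas on the whole line, with $V$ locally in $C^\alpha$ and growing at least linearly, is covered as well (App. B).

Without any assumption on the potential, the universal value is still an upper bound.

**Theorem 2 (arbitrary potentials).** *Replace the one-body terms in Eq. (1.1) by any measurable, $N$-dependent potential on $K$ with $0<Z<\infty$. For Lipschitz $f$,*

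$$
\limsup_{N\to\infty}N^{-s}\operatorname{Var}F\le\beta^{-1}\mathcal C_K(f).
$$

**Theorem 3 (sharpness).** *There is a potential $V$ on $K=[0,1]$, belonging to $C^\alpha$ for every $\alpha<1-s$, with $\Sigma=K$ and equilibrium density $\rho\ge\frac12$, and there is a sequence $N_k\to\infty$, with the following property. For $w_N=0$, every $\beta>0$ and every $f$ of bounded variation, $\operatorname{Var}F$ is bounded along $N_k$.*

The closest rigorous results are the following. Boursier [6] proved a central limit theorem for $0<s<1$ on the circle without external potential, at all scales and with rates. Peilen and Serfaty [7] treated smooth potentials with a regular connected support, for small $s$ and small mesoscopic scales, under a smoothness assumption on the free energy. For the log-gas the theorem on one interval is due to Johansson [8], and on several intervals it is false in general [9]. For a related lattice model, the discrete Gaussian chain, a Gaussian limit was proved at high temperature and the order of the fluctuations was studied at all temperatures [10].

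The proofs in Refs. [6–8] displace particles along a smooth flow. This differentiates the potential, and it cannot carry a particle across a gap in the support. Our method is to exchange particles between two independent copies of the gas, which leaves the total one-body energy unchanged. Duplicating and swapping are familiar devices for lattice spins and random surfaces [11]. We combine them with a discrete Prékopa–Leindler inequality [12], used as in Maurey's proof of concentration [13], and with a lower bound by Jensen's inequality in the spirit of Ref. [14].

Below, $C$ denotes constants that do not depend on $N$ or on the configuration.

## II. Removal of the confining potential

### A. Two copies of the gas

Superpose two independent samples of the gas. This gives a set $Y$ of $2N$ distinct *sites* $y_1<\dots<y_{2N}$. Let $\sigma_i=\pm1$ record the copy to which $y_i$ belongs, so that $\sum_i\sigma_i=0$.

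The one-body energy depends only on $Y$, and two sites interact with the factor $(1+\sigma_i\sigma_j)/2$. Given $Y$, the law of $\sigma$ is therefore proportional to

$$
\mathcal W(\sigma)=e^{-\frac12\sigma\cdot J\sigma},\qquad J_{ij}=\tfrac12\beta N^{-s}u(y_i-y_j)\ \ (i\ne j),\qquad J_{ii}=0.\tag{2.1}
$$

This is an antiferromagnetic Ising chain. It is symmetric under $\sigma\to-\sigma$, and contains neither $V$ nor $w_N$. We denote its averages by $\langle\cdots\rangle_Y$.

With $X=N^{-s/2}(F-\langle F\rangle)$ and $\Lambda(\sigma)=N^{-s/2}\sum_i\sigma_if(y_i)$ we have the exact identity

$$
\langle e^{X}\rangle\langle e^{-X}\rangle=\mathbb E\,\langle e^{\Lambda}\rangle_Y ,\tag{2.2}
$$

where $\mathbb E$ averages over $Y$.

Only coarse information on $Y$ is needed. Fix

$$
\tfrac12<\gamma<1-\tfrac s2,\qquad \delta=1/\ln N,\qquad r=N^{-3/s}.
$$

A site is *isolated* if no other site lies within distance $\delta/N$. Given $\ell$, a point $x$ is *good* if the window $(x,x+\ell]$ contains at least $N\ell/\ln N$ sites, of which at least nine tenths are isolated. A sequence of site sets is *regular* if:

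- **(R1)** no closed interval of length $r$ contains more than two sites;
- **(R2)** $\max_i\operatorname{dist}(y_i,\Sigma)\to0$;
- **(R3)** for some $\ell\in[N^{\gamma-1},2N^{\gamma-1}]$, the Lebesgue measure of the points of $\Sigma$ that are not good tends to zero.

**Lemma 1.** *Under the assumptions of Theorem 1 there are events of probability tending to one, such that every sequence of site sets chosen from them is regular. For large $N$, (R1) fails with probability at most $2e^{-N^2}$.*

The proof is in App. B. It is the only place where the potential enters.

### B. A convexity inequality

Let $\tau\in\{0,\pm1\}^{2N}$ with $\sum_i\tau_i=0$. Let $\tau^\circ$ have the same support as $\tau$, with alternating signs $+,-,+,\dots$, and set

$$
\Delta(\tau)=\tau\cdot J\tau-\tau^\circ\cdot J\tau^\circ .
$$

**Lemma 2.** *For every $Y$ and every linear function $\Lambda$,*

$$
\ln\langle e^{\Lambda}\rangle_Y\le\max_\tau\big[\Lambda(\tau)-\tfrac12\Delta(\tau)\big].\tag{2.3}
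$$

*Proof.* We use the following inequality (Halikias, Klartag and Slomka [12], Theorem 1.2 with $\lambda=\frac12$). If four nonnegative functions on $\mathbb Z^n$ satisfy

$$
f_1(m)f_2(\tilde m)\le f_3\big(\lfloor\tfrac{m+\tilde m}2\rfloor\big)f_4\big(\lceil\tfrac{m+\tilde m}2\rceil\big)
$$

for all $m,\tilde m$, with coordinatewise rounding, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

Encode $\sigma$ by $m_k=\#\{i\le k:\sigma_i=1\}$, and extend $\mathcal W$ by zero to the rest of $\mathbb Z^{2N}$. Given $\sigma$ and $\tilde\sigma$, put $\bar\sigma=(\sigma+\tilde\sigma)/2$ and $\tau=(\sigma-\tilde\sigma)/2$. Where $m+\tilde m$ increases by $0$ or $2$, both rounded midpoints increase by $0$ or $1$, respectively. Where it increases by $1$, they increase in turn. The two midpoints thus encode $\bar\sigma\pm\tau^\circ$.

Since $\mathcal W(\sigma)\mathcal W(\tilde\sigma)=\exp(-\bar\sigma\cdot J\bar\sigma-\tau\cdot J\tau)$, we have

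$$
\mathcal W(\sigma)e^{\Lambda(\sigma)}\,\mathcal W(\tilde\sigma)e^{-\Lambda(\tilde\sigma)}=e^{2\Lambda(\tau)-\Delta(\tau)}\,\mathcal W(\bar\sigma-\tau^\circ)\mathcal W(\bar\sigma+\tau^\circ).
$$

The inequality gives $\langle e^\Lambda\rangle_Y\langle e^{-\Lambda}\rangle_Y\le\exp\max_\tau(2\Lambda-\Delta)$. The two factors on the left are equal by symmetry. ∎

To estimate $\Delta$ we use the representation

$$
u(y-y')=\iint_{x<x'}u''(x'-x)\,\mathbf 1\{y,y'\in(x,x']\}\,dx\,dx'.\tag{2.4}
$$

Let $D(x)=\sum_{y_i\le x}\tau_i$. The charge of $\tau$ in $(x,x']$ is $n=D(x')-D(x)$. The charge of $\tau^\circ$ there is $0$ if $n$ is even and $\pm1$ if $n$ is odd. The diagonal terms cancel in $\Delta$, and $n^2-\mathbf 1_{n\text{ odd}}\ge(|n|-1)_+^2$. Hence

$$
\Delta(\tau)\ge\tfrac12\beta N^{-s}\iint_{x<x'}u''(x'-x)\big(|D(x')-D(x)|-1\big)_+^2\,dx\,dx'.\tag{2.5}
$$

Write $D_A$ for the mean of $D$ on an interval $A$. On $A\times A$ we have $u''\ge s(s+1)|A|^{-s-2}$, so the Cauchy–Schwarz inequality gives

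$$
\frac1{|A|}\int_A|D-D_A|\le\frac1{|A|^2}\iint_{A\times A}|D(x)-D(x')|\le1+C(N|A|)^{s/2}\Delta^{1/2}.\tag{2.6}
$$

Applying this along a chain of nested intervals with length ratios at most two, we find for $A'\subset A$

$$
|D_{A'}-D_A|\le C+C\ln(|A|/|A'|)+C(N|A|)^{s/2}\Delta^{1/2}.\tag{2.7}
$$

Lemma 2 also gives a tail bound. If $|\Lambda(\tau)|\le B_0+B_1\Delta(\tau)^{1/2}$ for all $\tau$, then $\ln\langle e^{t\Lambda}\rangle_Y\le B_0|t|+\frac12B_1^2t^2$. Therefore

$$
\operatorname{Prob}_Y\big(|\Lambda|>B_0+2B_1\sqrt{\ln N}\big)\le2N^{-2}.\tag{2.8}
$$

## III. Covariance of single-particle observables

We show that $\ln\langle e^\Lambda\rangle_Y\to\mathcal C_\Sigma(f)/\beta$ for every regular sequence, with $\Lambda$ as in Eq. (2.2).

### A. Upper bound

Define

$$
Q(h)=\iint_{x<x'}u''(x'-x)\,[h(x')-h(x)]^2\,dx\,dx'.
$$

By Eq. (2.4), $Q(h)=I(\nu)$ if $h$ is the primitive of $\nu$. Let $\mathcal H_\Sigma$ consist of the continuous, compactly supported $h$ with $Q(h)<\infty$ that are constant on each component of $\mathbb R\setminus\Sigma$. If $\partial\Sigma$ is countable, then

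$$
\mathcal C_\Sigma(f)=\sup_{h\in\mathcal H_\Sigma}\Big[-2\int h\,df-Q(h)\Big].\tag{3.1}
$$

Indeed, the primitives of the $\nu$ in Eq. (1.3) belong to $\mathcal H_\Sigma$. Conversely, for $h\in\mathcal H_\Sigma$ the set $B=h(\partial\Sigma)$ is compact and countable. The contractions

$$
T_\epsilon(t)=\int_0^t\mathbf 1\{\operatorname{dist}(t',B)>\epsilon\}\,dt'
$$

therefore converge uniformly to the identity as $\epsilon\to0$. The function $T_\epsilon\circ h$ is locally constant outside a compact subset of the interior of $\Sigma$, so its mollifications are primitives of admissible $\nu$. Neither operation increases $Q$, and the resulting functions approximate $h$ uniformly. This proves Eq. (3.1).

Now let $\bar D(x)=D_{[x,x+r]}$. By Eq. (2.7), for $x,x'$ in a fixed bounded set,

$$
N^{-s/2}|\bar D(x)-\bar D(x')|\le CN^{-s/2}\ln N+C(|x-x'|+r)^{s/2}\Delta^{1/2}.\tag{3.2}
$$

Under (R1) we have $|D-\bar D|\le2$. Since $D$ vanishes outside $K$,

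$$
\sup|D|\le C\ln N+CN^{s/2}\Delta^{1/2}.\tag{3.3}
$$

Summation by parts gives $\Lambda(\tau)=-N^{-s/2}\sum_kD(y_k)[f(y_{k+1})-f(y_k)]$. It follows that $|\Lambda(\tau)|\le C+C\Delta^{1/2}$. By Lemma 2, $\langle e^\Lambda\rangle_Y\le C$ whenever (R1) holds.

Take a regular sequence, and let $\tau$ be the maximizer in Eq. (2.3). The maximum is nonnegative, so $\Delta(\tau)$ is bounded. By Eq. (3.2) and the Arzelà–Ascoli argument, every subsequence has a further subsequence along which $N^{-s/2}D$ converges uniformly to a continuous function $h$.

By (R2), $h$ is constant on the components of $\mathbb R\setminus\Sigma$. Fatou's lemma in Eq. (2.5) gives $\frac12\beta Q(h)\le\liminf\Delta$. Refining the partition $\{y_k\}$ does not change the sum for $\Lambda(\tau)$, so this sum converges to the Riemann–Stieltjes integral $-\int h\,df$. We conclude that

$$
\limsup\,\ln\langle e^\Lambda\rangle_Y\le\sup_{h\in\mathcal H_\Sigma}\Big[-\int h\,df-\tfrac14\beta Q(h)\Big]=\mathcal C_\Sigma(f)/\beta .\tag{3.4}
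$$

*Proof of Theorem 2.* For arbitrary sites, Eq. (2.6) on intervals of length $2r$ gives $\int|D-\bar D|\,dx\le C(1+\Delta^{1/2})$. For Lipschitz $f$ we have $\Lambda(\tau)=-N^{-s/2}\int Df'\,dx$. The argument above then applies with convergence in $L^1$ and almost everywhere in place of uniform convergence, and with $K$ in place of $\Sigma$.

Thus Eq. (3.4) holds with $\mathcal C_K$ for every sequence of site sets, and hence uniformly in $Y$. Apply it to $tf$. Equation (2.2) and $\cosh z\ge1+z^2/2$ give

$$
1+t^2\limsup\langle X^2\rangle\le\exp\big(t^2\mathcal C_K(f)/\beta\big).
$$

Let $t\to0$. ∎

### B. Lower bound

Fix a regular sequence and an admissible $\nu\ne0$ in Eq. (1.3). We shall flip of order $N^{s/2}$ well-separated spins, so as to add the charge $N^{s/2}\nu$.

*Local fields.* Let $\Phi_i(\sigma)=(J\sigma)_i$, and let $y=y_i$ be isolated. The sites to its right contribute to $\Phi_i(\tau)$ the amount

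$$
\tfrac12\beta N^{-s}\int_{\delta/N}^\infty|u'(t)|\,[D(y+t)-D(y)]\,dt .
$$

The function $D$ is constant on $(y,y+\delta/N)$. By Eqs. (2.6) and (2.7), the mean of $|D-D(y)|$ on $(y,y+2^k\delta/N)$ is at most $Ck+C(2^k\delta)^{s/2}\Delta^{1/2}$ for $k\ge1$. Multiply by $(2^k\delta)^{-s}$, sum over $k$, and treat the left side in the same way. The result is

$$
|\Phi_i(\tau)|\le C\delta^{-s}+C\delta^{-s/2}\Delta^{1/2}.\tag{3.5}
$$

Let $\Omega$ be the event that

$$
|\Phi_i(\sigma)|\le C(\ln N)^{(1+s)/2}\ \text{ for all isolated }i,\qquad\Big|\sum_{i\le k}\sigma_i\Big|\le CN^{s/2}\sqrt{\ln N}\ \text{ for all }k.
$$

It is symmetric under $\sigma\to-\sigma$. For $C$ large enough, $\operatorname{Prob}_Y(\Omega)\to1$ by Eqs. (2.8), (3.3) and (3.5). Put

$$
c_i(\sigma)=e^{\sigma_i\Phi_i(\sigma)}.
$$

Since $s<1$, we have $c_i=N^{o(1)}$ on $\Omega$, uniformly over the isolated sites.

*Choice of windows.* Place points $z_m$ at successive quantiles of $|\nu|$, with mass $2N^{-s/2}$ between neighbors. Give them the signs $e_m=\pm1$ of $\nu(z_m)$, chosen arbitrarily where $\nu$ vanishes. Their spacing is at least $c_0N^{-s/2}$ for some $c_0>0$.

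Shift all the points by a common amount in $[0,c_0N^{-s/2})$. Averaging over the shift and using (R3), we can choose it so that only $o(N^{s/2})$ of the shifted points fail to be good. Discard these, and $o(N^{s/2})$ others to ensure $\sum_me_m=0$. Then

$$
2N^{-s/2}\sum_me_m\delta_{z_m}\to\nu\quad\text{weakly}.\tag{3.6}
$$

Let $G_m$ be the set of isolated sites in $(z_m,z_m+\ell]$, and $n_m=|G_m|\ge N^{\gamma-o(1)}$. The windows are much shorter than their spacing, because $\gamma<1-s/2$. On $\Omega$ the total spin of a window is $o(n_m)$, because $\gamma>s/2$. Hence $G_m$ contains at least $n_m/3$ spins of each sign.

*Flipping the spins.* Define

$$
S_m^\pm(\sigma)=\sum_{i\in G_m,\ \sigma_i=\pm e_m}c_i(\sigma).
$$

Draw $\sigma$ from the Ising measure conditioned on $\Omega$. Independently for each $m$, choose $i_m\in G_m$ with $\sigma_{i_m}=-e_m$, with probability $c_{i_m}(\sigma)/S_m^-(\sigma)$. Flip the chosen spins to obtain $\sigma'$, which again has zero sum. Denote the expectation over this procedure by $\mathsf E$.

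From $\ln\mathcal W(\sigma')-\ln\mathcal W(\sigma)=-\frac12(\sigma'-\sigma)\cdot J(\sigma'+\sigma)$ we obtain the exact relation

$$
\mathcal W(\sigma)\prod_mc_{i_m}(\sigma)=\mathcal W(\sigma')\prod_mc_{i_m}(\sigma').
$$

The data $\sigma'$ and $(i_m)$ determine $\sigma$. For fixed $\sigma'$, the sum of $\prod_mc_{i_m}(\sigma')/S_m^+(\sigma')$ over the possible $(i_m)$ is at most one. Therefore

$$
\operatorname{Prob}_Y(\Omega)\;\mathsf E\Big[e^{\Lambda(\sigma')}\prod_m\frac{S_m^-(\sigma)}{S_m^+(\sigma')}\Big]\le\langle e^\Lambda\rangle_Y .
$$

Reversal of all spins preserves $\Omega$ and exchanges $S_m^+$ with $S_m^-$. So $\mathsf E\ln S_m^-(\sigma)=\mathsf E\ln S_m^+(\sigma)$ and $\mathsf E\Lambda(\sigma)=0$. Jensen's inequality now gives

$$
\ln\langle e^\Lambda\rangle_Y\ge\mathsf E\Big[\Lambda(\sigma')-\Lambda(\sigma)-\sum_m\ln\frac{S_m^+(\sigma')}{S_m^+(\sigma)}\Big]-o(1).\tag{3.7}
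$$

*Evaluation.* By Eq. (3.6), and since $f$ has only countably many discontinuities,

$$
\Lambda(\sigma')-\Lambda(\sigma)=2N^{-s/2}\sum_me_mf(y_{i_m})\to\int f\nu\,dx,
$$

uniformly in the choices made.

The flips change $\Phi_j$ by $2\sum_{m'}e_{m'}J_{ji_{m'}}$. With

$$
T_m=\max_{j\in G_m}\,2e_m\sum_{m'\ne m}e_{m'}J_{ji_{m'}},
$$

it follows that

$$
S_m^+(\sigma')\le e^{T_m}\Big[\sum_{j\in G_m,\ \sigma_j=e_m}c_j(\sigma)\,e^{2J_{ji_m}}+\frac1{c_{i_m}(\sigma)}\Big].\tag{3.8}
$$

Isolation gives $J_{ji_m}\le C\delta^{-s}=o(\ln N)$ and $\sum_{j\in G_m}J_{ji_m}\le C\delta^{-s}n_m^{1-s}$. Also $S_m^+(\sigma)\ge N^{-o(1)}n_m$. The bracket in Eq. (3.8) is thus at most $S_m^+(\sigma)\,(1+N^{-s\gamma+o(1)})$. There are $O(N^{s/2})$ windows and $\gamma>\frac12$, so these corrections add up to $o(1)$ in Eq. (3.7).

Finally,

$$
\sum_mT_m=\beta N^{-s}\sum_{m\ne m'}e_me_{m'}u(z_m-z_{m'})+o(1)\to\tfrac14\beta I(\nu).
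$$

Here we used that moving points within their windows changes each term by a relative amount $o(1)$. The limit follows from Eq. (3.6), since the spacing bound limits the contribution of pairs closer than $\epsilon$ to $C\epsilon^{1-s}$.

Taking the supremum over $\nu$, we arrive at

$$
\liminf\,\ln\langle e^\Lambda\rangle_Y\ge\sup_\nu\Big[\int f\nu\,dx-\tfrac14\beta I(\nu)\Big]=\mathcal C_\Sigma(f)/\beta .\tag{3.9}
$$

### C. Gaussian limit

*Proof of Theorem 1.* By Lemma 1 and Eqs. (3.4) and (3.9), $\langle e^\Lambda\rangle_Y$ converges in probability to $\exp(\mathcal C_\Sigma(f)/\beta)$. It is bounded when (R1) holds. The remaining configurations contribute at most $2e^{CN-N^2}$ to its mean. Equation (2.2), applied to $tf$, gives

$$
\langle e^{tX}\rangle\langle e^{-tX}\rangle\to\exp\big(t^2\mathcal C_\Sigma(f)/\beta\big)\qquad\text{for all real }t.
$$

Both factors are at least one, by Jensen's inequality, so both are bounded. Hence $X$ is tight, and its moments converge along any subsequence that converges in law. For such a limit, the difference of two independent copies is Gaussian with variance $2\mathcal C_\Sigma(f)/\beta$.

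Cramér's theorem [15] states that if a sum of two independent random variables is Gaussian, then so is each term. The limit of $X$ is therefore Gaussian, with mean zero and variance $\mathcal C_\Sigma(f)/\beta$. Joint convergence follows by taking linear combinations of the functions $f$. ∎

## IV. Variance of the particle number

We first recover the formula of Ref. [1]. Suppose that a neutral signed measure $\nu_f$ on $\Sigma$, with $I(|\nu_f|)<\infty$, solves $U^{\nu_f}=f+\text{constant}$ in the interior of $\Sigma$. The bracket in Eq. (1.3) then equals $I(\nu_f)-I(\nu-\nu_f)$, and the primitive of $\nu_f$ attains the supremum in Eq. (3.1). Consequently

$$
\mathcal C_\Sigma(f,g)=\int g\,d\nu_f .
$$

On one interval this integral equation is the one solved in Ref. [1] by Sonin's formula, and in Ref. [5] by Gegenbauer polynomials.

Theorem 1 also applies to the number $n(x)$ of particles to the left of $x$. For this observable the linear term in Eq. (3.1) is $2h(x)$. Fourier transformation gives

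$$
Q(h)=2\Gamma(1-s)\sin(\pi s/2)\int h\,(-\partial_x^2)^{(1+s)/2}h\,dx .
$$

For $\Sigma=[-1,1]$, the variance is thus proportional to the diagonal of the Green function of $(-\partial_x^2)^{(1+s)/2}$ with zero exterior values. That diagonal equals $(1-x^2)^s/[2^ss\,\Gamma(\frac{1+s}2)^2]$ [16]. Under the assumptions of Theorem 1 we obtain, for $|x|<1$,

$$
\lim_{N\to\infty}N^{-s}\operatorname{Var}n(x)=\frac{(1-x^2)^s}{2^{s+1}\beta s\,\Gamma(1-s)\sin(\pi s/2)\,\Gamma(\frac{1+s}2)^2}.\tag{4.1}
$$

Next let $\Sigma$ consist of two disjoint intervals $\Sigma_1,\Sigma_2$, with $x$ in the gap. Then $n(x)$ counts the particles in the first well. It is asymptotically Gaussian, with

$$
\lim_{N\to\infty}N^{-s}\operatorname{Var}n(x)=\frac{\mathsf C}{\beta},\qquad\frac1{\mathsf C}=\inf\Big\{I(\nu):\int_{\Sigma_1}\nu=-\int_{\Sigma_2}\nu=1\Big\},\tag{4.2}
$$

where $\nu$ is as in Eq. (1.3). The constant $\mathsf C>0$ is the mutual capacitance of the two intervals. It depends neither on the mean occupation of the wells nor on the height of the barrier.

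This example shows why $s>0$ is needed. For $s\le0$ the scale $N^{s/2}$ is bounded, and an integer cannot have nondegenerate Gaussian fluctuations on a bounded scale.

## V. Conclusion

For $0<s<1$, the independence of the covariance from the confining potential has an exact origin at finite $N$. Once the positions of two superposed copies are given, the potential drops out. The remaining Ising chain has the same fluctuations for all regular sequences of sites. Under condition (S), this proves the universal formula for every potential with Hölder exponent above $1-s$, including disconnected supports, where the log-gas is not universal.

Below that exponent, narrow wells can trap the particles one by one without changing the support of the equilibrium measure (App. C). We have not decided the borderline exponent $\alpha=1-s$. The proof concerns macroscopic observables and gives no rate of convergence.

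## Appendix A: Bound on the equilibrium density

Take $K=[-1,1]$, put $p=(1-s)/2$ and $\omega(x)=(1-x^2)^{-p}$ on $K$, and let $V\in C^\alpha$ with $\alpha>2p$. We show that

$$
\rho\le C\omega .\tag{A1}
$$

Since $s+p<1$, Hölder's inequality shows that a density bounded by $C\omega$ has a continuous potential.

We use three classical facts [17].

1. The inequality $U^\rho+V\ge c_V$ holds outside a set of zero capacity, with equality $\rho$-almost everywhere.
2. The kernel $u$ is a positive multiple of the fundamental solution of $(-\partial_x^2)^p$.
3. For $|x|>1$, the density $\pi^{-1}\sin(\pi p)(x^2-1)^p\,\omega(y)/|x-y|$ on $K$ has the same potential on $K$ as a unit charge at $x$.

Extend $c_V-V$ to a compactly supported $C^\alpha$ function. By fact 2 it is the potential of a density bounded by $C(1+|x|)^{-1-2p}$. Sweep the part outside $K$ onto $K$, using fact 3. This gives a density $\kappa$ on $K$ with $|\kappa|\le C\omega$ and $U^\kappa=c_V-V$ on $K$.

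We now follow the argument of Lewy and Stampacchia [18]. Let $\mu$ minimize $I(\mu-\kappa)$ over densities $0\le\mu\le\kappa_+$, and put $\varphi=U^{\mu-\kappa}$. Almost everywhere, $\varphi\le0$ where $\mu>0$, and $\varphi\ge0$ where $\mu<\kappa_+$. In particular $\mu-\kappa\ge0$ on $\{\varphi<0\}$.

Let $\mathcal D$ be the Dirichlet form of $(-\partial_x^2)^p$, normalized so that $\mathcal D(U^\nu,\chi)=\int\chi\,d\nu$. With $\varphi_-=\max(-\varphi,0)$ we have

$$
0\le\int\varphi_-(\mu-\kappa)\,dx=\mathcal D(\varphi,\varphi_-)\le-\mathcal D(\varphi_-,\varphi_-).
$$

Hence $\varphi\ge0$, and $\varphi=0$ $\mu$-almost everywhere. Together with fact 1 this gives

$$
I(\rho-\mu)=\int(U^{\rho-\kappa}-\varphi)\,d(\rho-\mu)\le0 .
$$

Thus $\rho=\mu\le\kappa_+$, which proves Eq. (A1). By continuity, Eq. (1.2) holds everywhere on $K$.

## Appendix B: Regularity of the sites

We prove Lemma 1. By a diagonal argument, it suffices to establish the limits in (R2) and (R3) in probability, together with the bound for (R1).

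*Bound on the Gibbs density.* Split $u=u_0+u_1$, with

$$
u_1(x)=\int_{1/N}^\infty u''(t)(t-|x|)_+\,dt .\tag{B1}
$$

Then $u_1(0)=(s+1)N^s$. The remainder satisfies $0\le u_0\le u$, vanishes for $|x|\ge1/N$, and is at least $N^s/C$ for $|x|\le1/(2N)$. The energy of $u_1$ is

$$
I_1(\nu)=\int_{1/N}^\infty u''(t)\int\nu\big((x,x+t]\big)^2dx\,dt\ge0 .
$$

Let $L=N^{-1}\sum_i\delta_{x_i}$ and $\mathcal E=c_V-\frac12I(\rho)$, and let $H$ be the square bracket in Eq. (1.1). Using $V\ge c_V-U^\rho$ and completing the square,

$$
H\ge N^2\mathcal E+\tfrac12N^2I_1(L-\rho)-CN^{1+s}+\Big[\sum_{i<j}u_0(x_i-x_j)-N\sum_i(u_0*\rho)(x_i)\Big].
$$

Divide $K$ into equal cells of length between $1/(4N)$ and $1/(2N)$. On the $j$-th cell from the nearest wall, Eq. (A1) gives $Nu_0*\rho\le CN^sb_j$, with $b_j=(N/j)^p$. If that cell holds $n$ particles, it contributes at least

$$
N^s\big[n(n-1)/C-Cnb_j\big]\ge-CN^s(1+b_j^2)
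$$

to the last bracket. Since $2p<1$, the sum over the cells is at least $-CN^{1+s}$.

Jensen's inequality with the trial density $\rho^{\otimes N}$ gives $\ln Z\ge-\beta N^{2-s}\mathcal E-CN$. Hence

$$
P\le\exp\big(CN-\tfrac12\beta N^{2-s}I_1(L-\rho)\big).\tag{B2}
$$

*Proof of (R1).* If two particles of one copy are within distance $r$, then $H\ge N^3-CN^2$. This event has probability at most $\exp(CN^{2-s}-\beta N^{3-s})\le e^{-N^2}$ for large $N$.

*Proof of (R3).* By Eq. (B2), both copies satisfy $I_1(L-\rho)\le CN^{s-1}$ with probability tending to one. There is then an $\ell\in[N^{\gamma-1},2N^{\gamma-1}]$ such that, for both copies,

$$
\int\big[(L-\rho)\big((x,x+\ell]\big)\big]^2dx\le C\ell^{1+s}N^{s-1}=o(\ell^2).
$$

So the number of sites in $(x,x+\ell]$, divided by $2N\ell$, converges to $\rho(x)$ in $L^1$. In particular $L\to\rho$ weakly, in probability.

To count the sites that are not isolated, first take $2N$ independent uniform points and reveal them one at a time. Each has conditional probability at most $C\delta$ of falling within $\delta/N$ of an earlier point. The number of points that are not isolated is at most three times the number of such occurrences. By Eq. (B2), the probability for the gas that more than $3\epsilon N$ sites are not isolated is at most $e^{CN}4^N(C\delta)^{\epsilon N}$, which tends to zero for each $\epsilon>0$.

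The number of these sites in $(x,x+\ell]$, divided by $2N\ell$, therefore tends to zero in $L^1$. Since $\rho>0$ almost everywhere on $\Sigma$, (R3) follows.

*Proof of (R2).* Fix $\epsilon>0$. On $K_\epsilon=\{x\in K:\operatorname{dist}(x,\Sigma)\ge\epsilon\}$ we have $U^\rho+V\ge c_V+3\eta$ for some $\eta>0$. Put $L'=L-N^{-1}\delta_{x_1}$ and $\theta=\beta N^{1-s}$. Given the other particles, $x_1$ has density proportional to $\exp[-\theta(U^{L'}+V)-w_N]$.

Suppose that $L'$ lies in a sufficiently small weak neighborhood of $\rho$. Truncation of $u$ and Dini's theorem give $U^{L'}\ge U^\rho-\eta$ on $K$. Continuity of $U^\rho$ gives $\int U^{L'}d\rho\le I(\rho)+\eta$. By Jensen's inequality with trial density $\rho$, the normalization of the conditional density is at least $C^{-1}e^{-\theta(c_V+\eta)}$. The conditional probability of $K_\epsilon$ is thus at most $Ce^{-\theta\eta}$.

Since $Ne^{-\theta\eta}\to0$ and $L\to\rho$ in probability, a union bound over the particles proves (R2). ∎

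*The whole line.* Let $V$ be locally in $C^\alpha$ on $\mathbb R$ and grow at least linearly. Jensen's inequality on $[0,1]$ bounds the conditional density of one particle by $e^{\theta(C-V(x))}$. Walls at $\pm R$, for a sufficiently large fixed $R$, therefore change the Gibbs measure by $O(Ne^{-\theta})$ in total variation. They change neither $\rho$ nor $\Sigma$. Theorem 1 thus carries over, for $f$ of bounded variation on $\mathbb R$.

## Appendix C: A rough potential that freezes the gas

We prove Theorem 3 by constructing probability densities $\rho_k$ on $[0,1]$, starting from $\rho_0=1$. Let $q_k=2^{-k}q_0$ for $k\ge1$, where $q_0\le\frac12$ is small and depends only on $s$.

Suppose that $\frac12\le\rho_{k-1}\le M$. For a large $N=N_k$, divide $[0,1]$ into $N$ cells of equal $\rho_{k-1}$-mass. At the center of each cell put a *trap* of length $d/N$, with $d=(\ln N)^{-2/s}$. Let $\kappa$ be the uniform probability density on the traps, and set

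$$
\rho_k=(1-q_k)\rho_{k-1}+q_k\kappa .
$$

Then $\rho_k\ge\prod_{j\le k}(1-q_j)\ge\frac12$. In this appendix $C$ may depend on $M$, but not on $N$.

*Each cell holds one particle.* Consider the gas in the potential $-U^{\rho_k}$, and rescale lengths by $N$. Its weight is $e^{-\beta E}$, with

$$
E=\sum_{i<j}u(x_i-x_j)-\sum_i(u*\mu)(x_i),\qquad \mu(x)=\rho_k(x/N).
$$

Each cell has unit $\mu$-mass and length at least $1/M$. Split $u=u_0+u_1$ as in Eq. (B1), now at the distance $1/(4M)$, and split $E=E_0+E_1$ accordingly.

In a cell with center $t$ we have $(u_0*\mu)(x)=q_kv(x-t)+O(1)$. Here $v$ is the potential of a unit charge spread uniformly over $[-d/2,d/2]$. It satisfies $v\ge d^{-s}$ on that interval, and $v(x)\le C_s|x|^{-s}$ everywhere. We take $q_0C_s\le2^{-s}$.

Suppose that $n$ cells are empty. In each occupied cell keep the particle nearest to the center. Move the other $n$ particles to arbitrary positions in the traps of the empty cells, one to each. The energy changes as follows.

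- A removed particle at $x$ was within $2|x-t|$ of the particle kept in its cell. Their repulsion $u_0$ was thus at least $q_kv(x-t)-C$. The removals raise $E_0$ by at most $Cn$.
- An inserted particle is out of the range of $u_0$ from all the others. The insertions lower $E_0$ by at least $n(q_kd^{-s}-C)$.
- Let $\xi$ and $\xi^*$ be the counting measures before and after the move. The primitive of $\xi^*-\mu$ is bounded by one, so $\phi=u_1*(\xi^*-\mu)$ satisfies $|\phi|\le2u_1(0)$. Hence
$$
E_1(\xi)-E_1(\xi^*)=\int\phi\,d(\xi-\xi^*)+\tfrac12I_1(\xi-\xi^*)\ge-Cn .
$$

The move therefore lowers $E$ by at least $n(q_k\ln^2N-C)$. There are at most $N^{2n}$ choices for the moved particles and their target cells. The ratio of the old to the new integration volume is at most $(N/d)^n$. The probability of $n$ empty cells is thus at most

$$
\big[(N^3/d)\,e^{-\beta(q_k\ln^2N-C)}\big]^n .
$$

For $N_k$ large enough and all $\beta\ge1/k$, some cell is empty with probability at most $N_k^{-2}$.

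*Convergence of the potentials.* Return to the original units and put $\psi_k=U^{\rho_k}-U^{\rho_{k-1}}=q_kU^{\kappa-\rho_{k-1}}$. The density $\kappa-\rho_{k-1}$ is bounded by $C/d$, and its primitive is bounded by $1/N$. Splitting $u$ as in Eq. (B1) gives $\sup|\psi_k|\le CN^{s-1}/d$. From $\int|u(x+t)-u(x)|\,dx=C|t|^{1-s}$, the Hölder seminorm of $\psi_k$ with exponent $1-s$ is at most $C/d$. By interpolation,

$$
\|\psi_k\|_{C^\alpha}\le CN^{\alpha+s-1}/d\to0\qquad\text{for }\alpha<1-s .
$$

Fix $\alpha_k\uparrow1-s$, put $N_0=1$, and choose $N_k>N_{k-1}$ so large that also $\|\psi_k\|_{C^{\alpha_k}}\le2^{-k}N_{k-1}^{-2}$.

The densities $\rho_k/\prod_{j\le k}(1-q_j)$ increase with $k$. So $\rho_k$ converges to a probability density $\rho\ge\frac12$, and $U^{\rho_k}\to U^\rho$. The potential $V=-U^\rho$ belongs to $C^\alpha$ for every $\alpha<1-s$. Its equilibrium measure is $\rho$, with $\Sigma=[0,1]$.

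Since $\sup|V+U^{\rho_k}|\le N_k^{-2}$, replacing $-U^{\rho_k}$ by $V$ changes the Gibbs density at $N=N_k$ by a bounded factor. Each cell therefore holds exactly one particle, except with probability $O(N_k^{-2})$. When it does, $F$ differs from the sum of $f$ over the cell centers by at most the total variation of $f$. In all cases $|F|\le N_k\sup|f|$. Hence $\operatorname{Var}F=O(1)$ along $N_k$. ∎
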